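# Adaptive Observer for a Class of Systems with Switched Unknown Parameters and an Unmeasured Switching Signal

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note designs an adaptive observer for nonlinear systems whose unknown parameter switches among a known number of values. Unlike earlier adaptive observers for this class, it does not use the switching signal. It fits the parameter and the state on successive time cells and stores the values that persist over the most consecutive cells. For noise-free data, it recovers all parameters exactly in finite time under a finite excitation condition that imposes no minimum dwell time. It also recovers the state exactly, provided that no subsystem can leave the actual trajectory without changing the output. This proviso is necessary for exact causal reconstruction, and the excitation condition cannot be shortened by one cell. For bounded signals and small noise of level $\varepsilon$, with known bounds on the noise and the switching rate, the parameter error is $O(\varepsilon)$. If, in addition, the excitation recurs and the parameters act through one channel of relative degree $r$, the state error is ultimately $O(\varepsilon^{1/r})$, even for nonminimum-phase plants. A lower bound shows that this exponent is optimal.

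## I. Introduction

Adaptive observers reconstruct the state and the parameters of a plant from its input and output. The classical designs [2], [3] filter these signals to obtain a linear regression equation (LRE). Later designs include the initial state among the unknowns [5] and decouple the regression by dynamic regressor extension and mixing (DREM) [4].

Liu, Zhang, Liu and Buss [1] carried this approach over to switched parameters. They reset the filters at every switch and adapt only the estimate of the active subsystem. Their main theorem gives asymptotic convergence when the signals are bounded and the DREM determinant is not square integrable over the active time of any subsystem. Romero and Ortega [6] then obtained finite convergence time between switches, and [7] gives an algebraic version. Sereno and Hernandez-Vargas [8] treat autonomous plants under a minimum dwell time. All these observers take the switching signal as an input. For friction, backlash or faults, that signal is usually unavailable.

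Results for unknown switching cover parts of the problem. Glushchenko and Lastochkin [9] detect switches in a measured regression. They assume a minimum dwell time, excitation after every switch, and jumps that cease or decay. The finite-time estimator of [10] also needs separated jumps, and the identifier of [11] uses the measured state. Inversion methods [12], [13] and hidden-mode observers [14], [15] assume known subsystems. When the state, the parameters and the mode are all unknown, two difficulties arise. Data from several subsystems can fit a false parameter perfectly, and a switch can move the state before it is visible in the output.

The contribution of this note is an observer for the plant of [1] that handles both difficulties.

1. For noise-free data, Theorem 1 gives exact parameters in finite time under finite excitation (Assumption 1). It gives the exact state under a further condition (Assumption 2), without which no causal observer can guarantee exactness. No information about the switching signal is used except the number of subsystems.
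2. For analytic nonlinearities and inputs, Corollary 1 derives these conclusions from the hypotheses of [1] in two cases: when every activation is exciting, and when the parameters act through one channel and the switching rate is bounded. Example 2 shows that the hypotheses of [1] alone cannot suffice.
3. For small noise, with known bounds on the noise and the switching rate, Theorem 2 gives a parameter error linear in the noise level, without persistent excitation. It bounds the state error under either a distinguishability condition, or one-channel structure with recurrent excitation. Theorem 3 shows that the latter bound has the optimal order.

Several ingredients are borrowed. The reset filters and the augmented LRE come from [1], [5]. Residual tests for switches appear in [9], a growing collection of models in [11], and the elimination of falsified models in [15], [16]. Assumption 2 is related to the singular pairs of [12], [13]. The gain tuning in Theorem 2(iii) is that of high-gain differentiators [17].

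Section II formulates the problem. Section III presents the observer and its analysis. Section IV gives examples, and Section V concludes.

## II. Problem Formulation and Preliminaries

Consider, for $t\ge0$, a solution of

$$\dot x=Ax+Bu+\Psi(y,u)\theta^*_{\sigma(t)},\qquad y=Cx, \tag{1}$$

where $x\in\mathbb R^n$ and $u,y\in\mathbb R$. The matrices $A,B,C$ and the continuous map $\Psi$ with values in $\mathbb R^{n\times m}$ are known. The pair $(A,C)$ is observable, and $u$ is measurable and locally bounded. We write $\Psi$ for $\Psi(y(t),u(t))$.

The vectors $\theta_i^*$, $i\in\mathcal I=\{1,\dots,s\}$, are unknown and pairwise distinct, and $s$ is known. The signal $\sigma$ is **unknown**. It is right-continuous and piecewise constant, and its switching instants $t_1<t_2<\cdots$ have no finite accumulation point. Put $t_0=0$.

The problem is to reconstruct $x$ and the $\theta_i^*$ causally from $u$ and $y$. The numbering of the subsystems cannot be observed, so all parameter statements hold after one fixed relabeling.

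An *activation* is a maximal interval on which $\sigma$ is constant. All other intervals are compact and have positive length. An interval is *clean*, of mode $i$, if $\sigma=i$ on its interior. An interval $J$ is *exciting* if

$$\dot e=Ae+\Psi\vartheta,\qquad Ce=0\ \text{ on }J, \tag{2}$$

with constant $\vartheta\in\mathbb R^m$, forces $\vartheta=0$ and $e=0$. We write $\mathrm{rms}_J(f)=(|J|^{-1}\int_Jf^2)^{1/2}$.

The designer chooses a grid $0=a_0<a_1<\cdots$ with $a_k\to\infty$. Its *cells* are $J_k=[a_{k-1},a_k]$. A cell is *deceptive* if it is exciting but has no clean exciting subinterval. Such a cell must have a switch in its interior.

**Assumption 1.** There is an integer $N\ge0$ such that:

(a) no $N+1$ consecutive cells are all deceptive;

(b) for each $i\in\mathcal I$, there are $N+1$ consecutive exciting cells whose union is clean of mode $i$.

Let $T_e$ be a time by which one such block has ended for every $i$. Nothing requires excitation after $T_e$, and the noise-free observer does not know $N$.

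**Assumption 2.** For all $j\in\mathcal I$ and $0\le\tau<t$, if

$$\dot e=Ae+\Psi(\theta_j^*-\theta^*_\sigma),\qquad e(\tau)=0,\qquad Ce=0\ \text{ on }[\tau,t], \tag{3}$$

then $e=0$ on $[\tau,t]$.

The plant has *one channel* if $\Psi(y,u)=b\,\psi(y,u)^T$ with a constant vector $b\ne0$. Its *relative degree* is then the least $r\ge1$ with $CA^{r-1}b\ne0$. Observability gives $r\le n$.

**Lemma 1.** (a) If every clean interval is exciting, then no cell is deceptive and Assumption 2 holds. (b) Assumption 2 holds for every plant with one channel.

*Proof.* (a) Every cell has a clean subinterval, so none is deceptive. On each clean piece of $[\tau,t]$, (3) is an instance of (2), so $e=0$ there.

(b) Write (3) as $\dot e=Ae+bw$. Differentiating $Ce=0$ repeatedly gives $CA^le=0$ for $l<r$, and then $w=-CA^re/(CA^{r-1}b)$ almost everywhere. Thus $e$ solves a homogeneous linear equation with $e(\tau)=0$. ∎

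## III. Main Results

We first form an LRE on an arbitrary interval. We then use it to estimate the parameters, construct the state observer, and treat disturbances and noise.

### A. Derivation of the LRE

Choose $K$ such that $F=A-KC$ is Hurwitz. For a starting time $a$, let $\Phi(t)=e^{F(t-a)}$ and

$$\dot x_u=Fx_u+Bu+Ky,\qquad \dot\Upsilon=F\Upsilon+\Psi,\qquad x_u(a)=0,\quad\Upsilon(a)=0. \tag{4}$$

For $p=(\vartheta,\xi)\in\mathbb R^{m+n}$, the *model* $x^p=x_u+\Upsilon\vartheta+\Phi\xi$ is the solution of

$$\dot x^p=Ax^p+Bu+\Psi\vartheta+K(y-Cx^p),\qquad x^p(a)=\xi. \tag{5}$$

Its output error is

$$y-Cx^p=z-\nu^Tp,\qquad z=y-Cx_u,\qquad \nu^T=[C\Upsilon,\ C\Phi]. \tag{6}$$

If $J=[a,a']$ is clean of mode $i$, then $x=x^{p^*}$ on $J$ for $p^*=(\theta_i^*,x(a))$. This gives the LRE $z=\nu^Tp^*$.

When $Ce=0$ we have $Ae=Fe$. The solutions of (2) are therefore the functions $e=\Upsilon\vartheta+\Phi\xi$ with $\nu^Tp=0$ on $J$. Hence any interval $J=[a,a']$ is exciting if and only if $\int_J\nu\nu^T\succ0$.

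### B. DREM-Based Parameter Estimator

The observer has four nonnegative tolerances $\alpha,\eta,\varrho,\delta$, which are zero in the noise-free case.

Reset (4) at every grid point, and let $M_k=\int_{J_k}\nu\nu^T$. If $M_k\succ\alpha I$, solve the mixed regression

$$\det(M_k)\,p_k=\operatorname{adj}(M_k)\int_{J_k}\nu z,\qquad p_k=(\vartheta_k,\xi_k). \tag{7}$$

This is the least-squares fit on $J_k$. Write $x^k$ for its model. The cell is *accepted* if $M_k\succ\alpha I$ and $\mathrm{rms}_{J_k}(y-Cx^k)\le\eta$. Two accepted cells $J_{k-1},J_k$ are *linked* if

$$\|\vartheta_k-\vartheta_{k-1}\|+\|x^k(a_{k-1})-x^{k-1}(a_{k-1})\|\le\eta. \tag{8}$$

A counter records the length of the current chain. Set $\ell_k=0$ if $J_k$ is not accepted, $\ell_k=\ell_{k-1}+1$ if it is linked to $J_{k-1}$, and $\ell_k=1$ otherwise.

The estimates occupy $s$ slots. Slot $j$ holds a vector $\hat\theta_j$ and a score $W_j$, both initially zero. At the end of each accepted cell, the slots are updated as follows.

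1. Among the slots with $\|\hat\theta_j-\vartheta_k\|\le\varrho$, select one with the largest score. If there is none, select a slot with the smallest score overall.
2. If $\ell_k>W_j$ for the selected slot, overwrite it with $(\vartheta_k,\ell_k)$.

Let $d=\min_{i\ne j}\|\theta_i^*-\theta_j^*\|$, with $d=\infty$ if $s=1$.

**Lemma 2.** Let $0\le2\zeta\le\varrho<d-2\zeta$. Suppose that whenever $\ell_k>N$, the vector $\vartheta_k$ is within $\zeta$ of some $\theta_i^*$. Suppose also that this happens for each $i$ by time $T_e$. Then there is a first grid point $T\le T_e$ at which all scores exceed $N$, and

$$\|\hat\theta_i(t)-\theta_i^*\|\le\zeta\qquad\text{for all }t\ge T,\ i\in\mathcal I.$$

*Proof.* Call a slot *mature* if its score exceeds $N$. Its vector is then within $\zeta$ of a unique $\theta_i^*$, and we say that it represents $i$. We show by induction that mature slots represent distinct subsystems and never change the subsystem they represent.

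An update with $\ell_k\le N$ neither creates nor overwrites a mature slot. Suppose that $\ell_k>N$ and that $\vartheta_k$ is within $\zeta$ of $\theta_i^*$. By the bounds on $\varrho$, a mature slot is within $\varrho$ of $\vartheta_k$ exactly when it represents $i$.

If such a slot exists, it is selected and continues to represent $i$. Otherwise, fewer than $s$ slots are mature, and none of them is within $\varrho$. Either branch of step 1 then selects an immature slot, which is overwritten and now represents $i$.

Thus every subsystem has its own permanent slot by time $T_e$. ∎

### C. Adaptive State Observer

The state estimate follows

$$\dot{\hat x}=A\hat x+Bu+\Psi\hat\theta_{\hat\sigma}+K(y-C\hat x). \tag{9}$$

Whenever a slot is overwritten at $a_k$, we reinitialize

$$\hat x(a_k):=x^k(a_k). \tag{10}$$

On the cell $J_k$, the index $\hat\sigma$ is produced by successive *tests*, the first starting at $a_{k-1}$. A test starting at $\tau$ resets a second copy of (4) at $\tau$ and monitors

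$$\varphi_j(t)=z(t)-C\Upsilon(t)\hat\theta_j-C\Phi(t)\hat x(\tau),\qquad j\in\mathcal I. \tag{11}$$

Let $f_j=\inf\{t\in(\tau,a_k]:|\varphi_j(t)|>\delta\}$, with $f_j=a_k$ if the set is empty. Put

$$\tau^+=\max_jf_j,\qquad \hat\sigma(t)=\min\{j:f_j\ge t\}\quad\text{for }t\in(\tau,\tau^+]. \tag{12}$$

If $\tau^+<a_k$, the next test starts at $\tau^+$. If the starting times stall or accumulate, we set $\hat\sigma=1$ for the rest of the cell. The rule is causal, because the inequality $f_j\ge t$ depends only on data before $t$.

**Theorem 1.** Consider (1) and the observer (7)–(12) with $\alpha=\eta=\varrho=\delta=0$ and any $\hat x(0)$.

(i) Under Assumption 1, there is $T\le T_e$ such that $\hat\theta_i(t)=\theta_i^*$ for all $t\ge T$ and $i\in\mathcal I$.

(ii) If Assumption 2 also holds, then $\hat x(t)=x(t)$ for all $t\ge T$, and $\Psi\hat\theta_{\hat\sigma}=\Psi\theta_\sigma^*$ for almost all $t\ge T$. After $T$, the number of tests in a cell is at most one plus the number of switches in its interior.

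(iii) Suppose Assumption 2 fails on $[\tau,t]$. Then there is a second solution of (1), with the same parameters, input and initial state, whose output equals $y$ on $[0,t]$ and whose state differs from $x$ at some time in $(\tau,t]$. No causal observer is exact at that time for both solutions.

*Proof.* (i) Suppose $\ell_k>N$. The last $N+1$ cells are accepted and linked. Since $\eta=0$, their models join into one continuous function $x^\circ$ satisfying

$$\dot x^\circ=Ax^\circ+Bu+\Psi\vartheta_k,\qquad Cx^\circ=y.$$

These cells are exciting, and by Assumption 1(a) one of them is not deceptive. It contains a clean exciting interval $J$, say of mode $i$. On $J$, the pair $(\vartheta_k-\theta_i^*,\,x^\circ-x)$ satisfies (2). Therefore

$$\vartheta_k=\theta_i^*,\qquad x^\circ=x\ \text{ on }J. \tag{13}$$

On each cell of the block in Assumption 1(b), the LRE and (7) give $\vartheta_k=\theta_i^*$ and $x^k=x$. These cells are accepted and linked, so $\ell_k>N$ at the end of the block. Lemma 2 with $\zeta=0$ proves (i).

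(ii) Take $T$ from Lemma 2. Whenever $\ell_k>N$, (13) shows that $x^\circ-x$ satisfies (3) from the left endpoint of $J$ to $a_k$. Assumption 2 gives $x^k(a_k)=x(a_k)$. An overwrite occurs at $T$, and every overwrite from $T$ on has $\ell_k>N$. Hence all these reinitializations are exact, and in particular $\hat x(T)=x(T)$.

Consider a test starting at $\tau\ge T$ with $\hat x(\tau)=x(\tau)$, and let $p=(\theta_j^*,x(\tau))$. On $[\tau,f_j]$ we have $y-Cx^p=\varphi_j=0$, so $e=x^p-x$ satisfies (3). Thus $e=0$, and $\Psi(\theta_j^*-\theta_\sigma^*)=0$ almost everywhere on $[\tau,f_j]$.

By (12), $\Psi\hat\theta_{\hat\sigma}=\Psi\theta^*_\sigma$ almost everywhere on $[\tau,\tau^+]$. There the error $\tilde x=\hat x-x$ obeys $\dot{\tilde x}=F\tilde x$, so it stays zero.

For $j=\sigma(\tau)$, the signal $\varphi_j$ vanishes until the next switch or the end of the cell. Each test therefore reaches one of these times. This proves the bound on the number of tests, and induction over the tests completes (ii).

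(iii) Let $e\not\equiv0$ satisfy (3). The function equal to $x$ on $[0,\tau]$ and to $x+e$ on $[\tau,t]$ has output $y$. It solves (1) with subsystem $j$ active from time $\tau$. A causal observer returns the same estimate for both solutions up to time $t$. ∎

To compare with [1], let $\nu_1,\dots,\nu_{m+n}$ be the regressors (6) for gains $K_1,\dots,K_{m+n}$ with each $A-K_jC$ Hurwitz, reset at the *true* switching instants. Put $\Delta=\det[\nu_1,\dots,\nu_{m+n}]$, and let $\chi_i$ be the indicator of $\sigma=i$. The excitation hypothesis of [1, Theorem 1] is

$$\chi_i\Delta\notin\mathcal L_2\qquad\text{for all }i\in\mathcal I. \tag{14}$$

**Corollary 1.** Let $u,y$ be bounded and let (14) hold. Suppose that the map $\Psi$ is real analytic and that $u$ is real analytic in the interior of each activation. Choose $a_k=\sqrt k$. Then the conclusions of Theorem 1(i) and (ii) hold in each of the following cases:

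(a) every activation contains an exciting interval, with no restriction on the switching rate;

(b) the plant has one channel, and the number of switches per unit time has a finite, possibly unknown, bound.

For the conclusion of Theorem 1(i), the one-channel condition in (b) can be dropped.

*Proof.* In the interior of an activation, $x$ solves an analytic differential equation, so $\Psi(y(t),u(t))$ is analytic. A nonzero solution of (2) on a subinterval therefore extends, with $Ce=0$, to the whole activation. If the activation starts at $t_l$, the nonzero vector $(\vartheta,e(t_l))$ is then orthogonal to every $\nu_j$. Consequently, either every subinterval of the activation is exciting, or none is and $\Delta=0$ throughout it.

We claim that Assumption 1(b) holds for every $N$. Suppose it fails for some $N$ and $i$. Each activation of $i$ on which $\Delta\not\equiv0$ then has at most $N$ cells in its closure. Since $a_k^2=k$, its points satisfy $t^2-t_l^2\le N+2$, and so $t-t_l\le(N+2)/t$.

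The $\nu_j$ are bounded, and their first entries are $O(t-t_l)$ uniformly in $l$, because $\Upsilon$ is reset to zero. Thus $|\chi_i\Delta(t)|\le c\min\{1,1/t\}$. This contradicts (14) and proves the claim.

In case (a), every clean interval is exciting, and Lemma 1(a) applies.

In case (b), suppose every unit interval contains at most $N_1$ switches. Beyond some index $k_0$, any $N_1+1$ consecutive cells fit in a unit interval, so one of them is clean. Assumption 1(a) then holds with $N=k_0+N_1+1$. Lemma 1(b) supplies Assumption 2, which is needed only for part (ii). ∎

*Remark 1.* The observer has a fixed number of variables, and Theorem 1 does not require bounded signals. However, zero tolerances mean exact comparisons. Noisy data require the positive tolerances introduced next.

### D. Robustness Analysis

Consider

$$\dot x=Ax+Bu+\Psi(y,u)\theta^*_{\sigma}+\omega,\qquad y=Cx,\qquad\bar y=y+v, \tag{15}$$

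where $\omega,v$ are measurable and $\|\omega(t)\|,|v(t)|\le\varepsilon\le1$ for all $t$. The observer uses $\bar y$ in place of $y$ everywhere. Fix $a_k=kh$ and $\alpha>0$.

**Assumption 3.** Along the solution, $\|\Psi(y,u)\|\le L$ and $\|\Psi(y,u)-\Psi(\bar y,u)\|\le L|v|$. Also $\|\theta_i^*\|\le L$ for all $i$.

An *informative block* consists of $N+1$ consecutive cells with $M_k\succ\alpha I$ whose union is clean.

**Assumption 4.** The union of any $N+1$ consecutive cells has at most $N$ switches in its interior. Each subsystem has an informative block that ends by time $T_e$.

In this subsection the designer knows $\varepsilon$, $L$ and $N$. We give two modifications of the state observer.

**Observer A, for general $\Psi$.** Omit (10). In (11), replace $\hat x(\tau)$ by

$$\hat\xi_j(t)=\arg\min_\xi\int_\tau^t(z-C\Upsilon\hat\theta_j-C\Phi\xi)^2. \tag{16}$$

The minimizer is unique for $t>\tau$, by observability. This observer needs a quantitative distinguishability condition. Define

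$$D_J(\vartheta)=\min\{\mathrm{rms}_J(Ce):\ \dot e=Fe+\Psi(y,u)\vartheta\text{ on }J\}.$$

**Assumption 5.** There is a continuous nondecreasing function $\kappa$ with $\kappa(0)=0$ such that, for all $i,j\in\mathcal I$ and every clean $J$ of mode $i$ with $|J|\le h$,

$$\int_J\|\Psi(y,u)(\theta_j^*-\theta_i^*)\|\le\kappa\big(D_J(\theta_j^*-\theta_i^*)\big).$$

**Observer B, for one channel.** The normal form [18] provides a matrix $S$ whose rows complete $C,CA,\dots,CA^{r-1}$ to a basis, and which satisfies

$$Sb=0,\qquad SA=ZS+gC \tag{17}$$

for some $Z$ and $g$. The Appendix recalls its construction. In (9) only, replace $K$ by the gain $K_\mu$ defined by

$$CA^{l-1}K_\mu=\binom rl\mu^l\quad(1\le l\le r),\qquad SK_\mu=g. \tag{18}$$

Replace (10) by the following rule: whenever $\ell_k>N$, set $S\hat x(a_k):=Sx^k(a_k)$ and leave $C\hat x,\dots,CA^{r-1}\hat x$ unchanged. No tests are needed, and we take $\hat\sigma\equiv1$.

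**Theorem 2.** Let Assumptions 3 and 4 hold. There are positive constants $c_1,c_2,\mu_0,c,\beta$ with the following property. Set $\eta=c_1\varepsilon$, $\varrho=2(N+1)\eta$ and $\delta=c_2\varepsilon$, and suppose $4(N+1)\eta<d$. Then there is $T\le T_e$ such that the following bounds hold for all $t\ge T$.

(i) For every $i$, $\ \|\hat\theta_i(t)-\theta_i^*\|\le(N+1)c_1\varepsilon$.

(ii) Under Assumption 5, Observer A satisfies

$$\|\tilde x(t)\|\le ce^{-\beta(t-T)}\|\tilde x(T)\|+c\big(\varepsilon+\kappa(c\varepsilon)\big).$$

(iii) Suppose that the plant has one channel, that $\varepsilon>0$, and that every interval of length $T_0$ contains an informative block. Then Observer B with $\mu=\mu_0\varepsilon^{-1/r}$ satisfies

$$\|\tilde x(t)\|\le c\mu^{r-1}e^{-\beta\mu(t-T)}\|\tilde x(T)\|+c\,\varepsilon^{1/r}.$$

The constants depend only on $A,C,K,h,\alpha,N,L,s$ and, in (iii), on $b,S,T_0$.

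The proof is in the Appendix. Part (iii) needs neither Assumption 5 nor stability of $Z$. The next result shows that its exponent is optimal.

**Theorem 3.** Consider a noise-free solution of a plant with one channel of relative degree $r$. Suppose it switches from $i$ to $j$ at a time $t_l$ where $u$ is right-continuous and

$$w_0=\psi(y(t_l),u(t_l))^T(\theta_j^*-\theta_i^*)\ne0.$$

There is $\gamma>0$ such that, for all small $\varepsilon$, every causal observer has a state error of at least $\gamma\varepsilon^{1/r}$ at some time after $t_l$ in one of two situations: on this solution, or on a solution that omits the switch and has $\omega=0$, $|v|\le\varepsilon$. This holds even if the observer knows the parameters and $x(t_l)$.

*Proof.* Let $x'$ equal $x$ up to $t_l$ and then continue in subsystem $i$. The difference $e=x-x'$ satisfies $\dot e=Ae+bw$ and $e(t_l)=0$, where $w(t)\to w_0$ as $t\downarrow t_l$.

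Since $Ce^{At}b=O(t^{r-1})$, there is $c_0>0$ such that, for small $a>0$,

$$\max_{[t_l,t_l+a]}|Ce|\le c_0a^r,\qquad \|e(t_l+a)\|\ge\tfrac12|w_0|\,\|b\|\,a.$$

Take $a=(\varepsilon/c_0)^{1/r}$, and give $x'$ the noise $v=Ce$ up to time $t_l+a$. The measured outputs then coincide up to that time, and so do the estimates. One of the two errors at $t_l+a$ is at least $|w_0|\|b\|a/4$. ∎

*Remark 2.* With a measured switching signal and persistent excitation, [1, Theorem 2] gives a state error $O(\varepsilon)$. Under the hypotheses of Theorems 2(iii) and 3, this order survives the loss of the switching signal exactly when $r=1$.

*Remark 3.* Suppose $D_J(\theta_j^*-\theta_i^*)\ge\gamma|J|^q$ for $j\ne i$ on the intervals of Assumption 5. That assumption then holds with $\kappa(D)=2L^2(D/\gamma)^{1/q}$, and Observer A attains $O(\varepsilon^{1/q})$.

## IV. Examples

The following examples are verified analytically.

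**Example 1 (the chaotic oscillator of [1]).** Here $C=[1,0,0]$, $B=0$ and

$$A=\begin{bmatrix}-p_0&p_0&0\\1&-1&1\\0&-q_0&-r_0\end{bmatrix},\qquad \Psi=\begin{bmatrix}-p_0\\0\\0\end{bmatrix}[\,y\ \ 1\,],$$

with $p_0=10$, $q_0=16$ and $r_0=0.0385$. The three parameters are the slopes and offsets of a continuous piecewise affine function of $y$.

Let $\partial=d/dt$ and $Q(\lambda)=(\lambda+1)(\lambda+r_0)+q_0$. On a clean interval of mode $i$, a solution of (2) satisfies $e_2=\vartheta_1y+\vartheta_2$ and $Q(\partial)e_2=0$. Moreover $P_i(\partial)\dot y=0$, where

$$P_i(\lambda)=(\lambda+p_0+p_0\theta^*_{i,1})Q(\lambda)-p_0(\lambda+r_0).$$

The polynomials $P_i$ and $Q$ are coprime, because $Q(-r_0)\ne0$. Both annihilate $\dot e_2=\vartheta_1\dot y$, so $\dot e_2=0$. Since $Q(0)\neq0$, we get $e_2=0$, and hence $e=0$. Unless $y$ is constant on the interval, $\vartheta=0$ as well.

If $y$ is constant on a clean interval, observability gives $\dot x=0$ there. The vector field is Lipschitz, so the whole solution is then an equilibrium.

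Thus every clean interval of a nonconstant solution is exciting. By Lemma 1 and Theorem 1 with $N=0$, the state and the parameters are exact once each of the three regions has been occupied for one full cell. The observer does not need the boundaries of the regions.

**Example 2 ($N$ exciting cells do not suffice).** Let $N\ge1$, $a_k=k$ and

$$\dot y=-y+[\,1-u\ \ \ u\,]\,\theta^*_\sigma,$$

where $u=0$ on the first half of each cell and $u=1$ on the second. Prescribe the values of the forcing term on the two halves by repeating this pattern: $N$ cells with $(0,0)$, then $N$ with $(0,1)$, then $N$ with $(1,1)$, then $N$ with $(1,0)$.

Each of the parameter sets

$$\{(0,0),(1,1)\}\qquad\text{and}\qquad\{(0,1),(1,0)\}$$

produces this forcing under a suitable switching signal. The outputs coincide, so no observer identifies both sets, even asymptotically.

An interval is exciting exactly when $u$ takes both values on sets of positive length in it. In either plant, blocks of $N$ clean exciting cells therefore alternate with blocks of $N$ deceptive cells. Assumption 1 thus holds with $N$ in place of $N+1$ in part (b), which shows that $N+1$ is sharp.

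Both plants also satisfy (14) for any three distinct gains with $\lambda_j=1+K_j>0$. Take an activation that starts at $t_l$ and covers a cell, and let $t\in(t_l+\frac12,t_l+1)$. Up to sign, $\Delta(t)$ is the integral of $\det[e^{-\lambda_j\tau_k}]_{j,k=1}^3$ over

$$0<\tau_1<t-t_l-\tfrac12<\tau_2<\tau_3=t-t_l.$$

A nontrivial sum of three real exponentials has at most two zeros, so the integrand has a constant nonzero sign. Hence $\Delta(t)\ne0$, and periodicity gives (14). The hypotheses of [1] are therefore insufficient in general when $\sigma$ is unknown.

**Example 3 (failure of Assumption 2).** Let $\theta_\sigma^*\in\{0,1\}$, $u=t\bmod2$, $a_k=k$ and

$$\dot x_1=-x_1+x_2+\psi_1(u)\theta^*_\sigma,\qquad \dot x_2=-x_2+\psi_2(u)\theta^*_\sigma,\qquad y=x_1.$$

With $\phi(u)=\sin^2\pi u$, put $(\psi_1,\psi_2)=(\phi,0)$ for $u\le1$ and $(\psi_1,\psi_2)=(-\phi,\phi'+\phi)$ for $u\ge1$.

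On odd cells, (2) forces $(\phi'+\phi)\vartheta=0$, so these cells are exciting. If switches occur only at integers and both subsystems occur on odd cells, Assumption 1 holds with $N=0$.

On even cells, $e=(0,\phi)$ solves (2) with $\vartheta=1$ and vanishes at both endpoints. Changing the subsystem on every even cell therefore preserves $y$ but changes $x_2$ by one at each midpoint. No observer achieves $\limsup_{t\to\infty}\|\tilde x\|<1/2$ for both solutions.

## V. Conclusion

Under Assumptions 1 and 2, the state and the switched parameters of (1) can be reconstructed exactly in finite time without the switching signal. The examples show that Assumption 1(b) cannot be shortened and that Assumption 2 cannot be dropped, even for asymptotic convergence. Under the hypotheses of Theorem 2, the parameter error is linear in the noise level, and one-channel plants with recurrent excitation attain the optimal state error order $\varepsilon^{1/r}$. The robust observers need known bounds on the noise and the switching rate. Adapting to these bounds, and finding the optimal exponent for a general $\Psi$, are left for future work.

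## Appendix: Proof of Theorem 2

The letter $c$ and the symbol $O(\cdot)$ involve only constants of the kind allowed in the theorem. The value of $c$ may change from line to line.

**Part (i).** Let $[a,a']$ be clean of mode $i$ with length at most $h$, and let $p^*=(\theta_i^*,x(a))$. The difference $e=x-x^{p^*}$ starts at zero and obeys

$$\dot e=Fe+\omega-Kv+(\Psi(y,u)-\Psi(\bar y,u))\theta_i^*.$$

Consequently,

$$\|x-x^{p^*}\|+|z-\nu^Tp^*|\le c\varepsilon\quad\text{on }[a,a']. \tag{19}$$

Consider a clean cell with $M_k\succ\alpha I$. The function $\nu^T(p_k-p^*)$ is the orthogonal projection of $z-\nu^Tp^*$ onto the span of the entries of $\nu$ in $\mathcal L_2(J_k)$. Hence $\alpha\|p_k-p^*\|^2\le ch\varepsilon^2$, and the fitted residual has root mean square at most $c\varepsilon$. Since $\Upsilon$ and $\Phi$ are bounded, we can fix $c_1$ such that every such cell satisfies

$$\|\vartheta_k-\theta_i^*\|+\max_{J_k}\|x^k-x\|\le\eta/2,\qquad \mathrm{rms}_{J_k}(\bar y-Cx^k)\le\eta. \tag{20}$$

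The cells of an informative block are therefore accepted and linked, and $\ell_k>N$ at its end.

Conversely, suppose $\ell_k>N$. By Assumption 4, one of the last $N+1$ cells is clean. It is accepted, so it satisfies (20). At most $N$ applications of (8) show that $\vartheta_k$ is within $(N+1)\eta$ of a true parameter. Lemma 2 with $\zeta=(N+1)\eta$ proves (i) and defines $T$.

**Part (ii).** We first show that every function $f(t)=Ce^{Ft}\xi$ satisfies

$$\max_J|f|\le c\,\mathrm{rms}_J(f)\qquad\text{whenever }|J|\le h. \tag{21}$$

Let $\lambda^n+\pi_1\lambda^{n-1}+\dots+\pi_n$ be the characteristic polynomial of $F$, and put $a=|J|$. After $J$ is rescaled to $[0,1]$, the function solves

$$f^{(n)}+a\pi_1f^{(n-1)}+\dots+a^n\pi_nf=0.$$

The ratio $\max|f|/\|f\|_{\mathcal L_2[0,1]}$ is a continuous function of $a\in[0,h]$ and of the initial data on the unit sphere. Compactness and homogeneity give (21).

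*The true subsystem survives.* Consider a test starting at $\tau\ge T$, and let $i=\sigma(\tau)$. Until the next switch or the end of the cell, (19) and part (i) give

$$z-C\Upsilon\hat\theta_i=C\Phi x(\tau)+w,\qquad |w|\le c\varepsilon.$$

By (16), $\varphi_i(t)=w(t)-(P_tw)(t)$, where $P_t$ is the orthogonal projection of $\mathcal L_2[\tau,t]$ onto the functions $C\Phi\xi$. Applying (21) to $P_tw$ gives $|\varphi_i(t)|\le c_2\varepsilon$ for a suitable $c_2$, which we now fix.

Every test thus reaches the next switch or the end of the cell. A cell has at most $N+1$ tests, and $\hat\sigma$ is nondecreasing during each. The cell therefore splits into at most $(s+1)(N+1)$ clean intervals, each lying in one test and having constant $\hat\sigma$ on its interior.

*A surviving subsystem causes little error.* Let $J=[\tau_1,\tau_2]$ be one of these intervals, with $\sigma=i$ and $\hat\sigma=j$. Let $R(t)$ be the minimum value in (16), with $R(\tau)=0$. Writing $\phi=(C\Phi)^T$ and $w_j=z-C\Upsilon\hat\theta_j$, we have

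$$R(t)=\int_\tau^tw_j^2-\Big(\int_\tau^t\phi w_j\Big)^T\Big(\int_\tau^t\phi\phi^T\Big)^{-1}\int_\tau^t\phi w_j.$$

This function is continuous at $\tau$ and locally absolutely continuous for $t>\tau$. Differentiation gives $\dot R=(w_j-\phi^T\hat\xi_j)^2=\varphi_j^2$ almost everywhere.

Let $p=(\hat\theta_j,\hat\xi_j(\tau_2))$. The integrated squared residual of $p$ equals $R(\tau_2)$ on $[\tau,\tau_2]$ and is at least $R(\tau_1)$ on $[\tau,\tau_1]$. Since $f_j\ge\tau_2$,

$$\int_J(\bar y-Cx^p)^2\le R(\tau_2)-R(\tau_1)\le\delta^2|J|.$$

On $J$, the difference $e=x^p-x$ obeys $\dot e=Fe+\Psi(y,u)(\theta_j^*-\theta_i^*)+O(\varepsilon)$. Removing the last term, with the same value at $\tau_1$, changes the solution by $O(\varepsilon)$. Hence $D_J(\theta_j^*-\theta_i^*)\le c\varepsilon$.

Apply Assumption 5 and sum over the pieces. For every cell after $T$,

$$\int_{J_k}\|\Psi(y,u)(\theta^*_{\hat\sigma}-\theta^*_\sigma)\|\le(s+1)(N+1)\,\kappa(c\varepsilon).$$

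Finally,

$$\dot{\tilde x}=F\tilde x+\Psi(y,u)(\theta^*_{\hat\sigma}-\theta^*_\sigma)+O(\varepsilon),\qquad \|e^{Ft}\|\le ce^{-\beta t}.$$

Variation of constants and a geometric sum over the cells prove (ii).

**Part (iii).** To construct $S$, complete the independent rows $C,\dots,CA^{r-1}$ to a basis. Subtract multiples of $CA^{r-1}$ from the added rows so that $Sb=0$, and expand

$$SA=ZS+\sum_{l=1}^rg_lCA^{l-1}.$$

If the last nonzero coefficient is $g_l$ with $l\ge2$, replace $S$ by $S-g_lCA^{l-2}$. This removes that term, changes only lower terms, and preserves both $Sb=0$ and the basis property. Repetition gives (17). For $r=n$, the matrix $S$ is empty.

*The reinitializations are accurate.* On an accepted cell, (5) and (17) give

$$\frac{d}{dt}S(x^k-x)=ZS(x^k-x)+(SK-g)(\bar y-Cx^k)+gv-S\omega.$$

The parameters do not appear, because $Sb=0$. The forcing has $\mathcal L_1$ norm $O(\varepsilon)$ on the cell, whether or not the cell is clean.

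Suppose $\ell_k>N$. One of the last $N+1$ cells is clean and satisfies (20). Propagate the last equation through the at most $N$ cells that follow it, using (8) for the jumps between them. This gives $\|S(x^k(a_k)-x(a_k))\|\le c\varepsilon$.

*Error between reinitializations.* For $t\ge T$, part (i) and Assumption 3 give

$$\dot{\tilde x}=(A-K_\mu C)\tilde x+bw+K_\mu v-\omega,\qquad |w|\le c.$$

By (17) and (18), $\frac d{dt}S\tilde x=ZS\tilde x+gv-S\omega$. A reinitialization occurs at $T$ and in every interval of length $T_0$. Hence $\|S\tilde x(t)\|\le c\varepsilon$ for all $t\ge T$.

Let $\mu\ge1$ and $e_l=\mu^{1-l}CA^{l-1}\tilde x$ for $1\le l\le r$. The vector $e$ does not jump, and

$$\|e\|\le c\|\tilde x\|,\qquad \|\tilde x\|\le c(\mu^{r-1}\|e\|+\varepsilon). \tag{22}$$

Its components obey

$$\dot e_l=\mu e_{l+1}-\binom rl\mu(e_1-v)-\mu^{1-l}CA^{l-1}\omega\qquad(l<r),$$

$$\dot e_r=-\mu(e_1-v)+\mu^{1-r}CA^{r-1}(A\tilde x+bw-\omega).$$

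Thus

$$\|\dot e-\mu He\|\le c(\|e\|+\mu\varepsilon+\mu^{1-r}),$$

where the fixed matrix $H$ has characteristic polynomial $(\lambda+1)^r$ and $c$ does not depend on $\mu$.

Let $H^TP+PH=-I$ and $V=e^TPe$. For $\mu\ge\mu_0$, with $\mu_0\ge1$ large enough,

$$\dot V\le-\tfrac\mu2\|e\|^2+c\mu\|e\|(\varepsilon+\mu^{-r}).$$

It follows that

$$\|e(t)\|\le ce^{-\beta\mu(t-T)}\|e(T)\|+c(\varepsilon+\mu^{-r}).$$

For $\mu=\mu_0\varepsilon^{-1/r}$ we have $\mu\ge\mu_0$, $\mu^{-r}\le\varepsilon$ and $\mu^{r-1}\varepsilon=\mu_0^{r-1}\varepsilon^{1/r}$. Substitution in (22) proves (iii). ∎

## References

[1] T. Liu, Z. Zhang, F. Liu, and M. Buss, "Adaptive observer for a class of systems with switched unknown parameters using DREM," arXiv:2203.16643, 2022.

[2] G. Kreisselmeier, "Adaptive observers with exponential rate of convergence," *IEEE Trans. Autom. Control*, vol. 22, 1977.

[3] Q. Zhang, "Adaptive observer for multiple-input-multiple-output (MIMO) linear time-varying systems," *IEEE Trans. Autom. Control*, vol. 47, 2002.

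[4] S. Aranovskiy, A. Bobtsov, R. Ortega, and A. Pyrkin, "Performance enhancement of parameter estimators via dynamic regressor extension and mixing," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[5] R. Ortega, A. Bobtsov, N. Nikolaev, J. Schiffer, and D. Dochain, "Generalized parameter estimation-based observers: Application to power systems and chemical-biological reactors," *Automatica*, vol. 129, 2021.

[6] J. G. Romero and R. Ortega, "Adaptive state observation of linear time-varying systems with switching unknown parameters: Application to gain scheduling and event-triggered control," *Int. J. Adapt. Control Signal Process.*, vol. 37, pp. 2915–2933, 2023.

[7] R. Ortega, A. Bobtsov, A. Pyrkin, and O. Zarina, "An algebraic observer for state-affine systems," arXiv:2609.24339, 2026.

[8] J. Sereno and E. A. Hernandez-Vargas, "A mode-wise adaptive observer for autonomous switched nonlinear systems," arXiv:2608.18251, 2026.

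[9] A. Glushchenko and K. Lastochkin, "Unknown piecewise constant parameters identification with exponential rate of convergence," arXiv:2203.11685, 2022.

[10] A. Saoud, R. S. Johnson, and R. G. Sanfelice, "Robust hybrid finite-time parameter estimation without persistence of excitation," arXiv:2603.02534, 2026.

[11] Y. Du, F. Liu, J. Qiu, and M. Buss, "Online identification of piecewise affine systems using integral concurrent learning," *IEEE Trans. Circuits Syst. I*, vol. 68, 2021.

[12] L. Vu and D. Liberzon, "Invertibility of switched linear systems," *Automatica*, vol. 44, 2008.

[13] A. Tanwani and D. Liberzon, "Invertibility of switched nonlinear systems," *Automatica*, vol. 46, 2010.

[14] D. Gómez-Gutiérrez, C. R. Vázquez, S. Čelikovský, A. Ramírez-Treviño, and B. Castillo-Toledo, "On the distinguishability and observer design for single-input single-output continuous-time switched affine systems under bounded disturbances with application to chaos-based modulation," *Eur. J. Control*, vol. 34, pp. 49–58, 2017.

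[15] M. Khajenejad and S. Z. Yong, "Simultaneous mode, state and input set-valued observers for switched nonlinear systems," arXiv:2102.10793, 2021.

[16] M. G. Safonov and T.-C. Tsao, "The unfalsified control concept and learning," *IEEE Trans. Autom. Control*, vol. 42, 1997.

[17] L. K. Vasiljevic and H. K. Khalil, "Error bounds in differentiation of noisy signals by high-gain observers," *Syst. Control Lett.*, vol. 57, 2008.

[18] A. Isidori, *Nonlinear Control Systems*, 3rd ed. Springer, 1995.
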